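# A Short Proof of the Cut-Set Bound for Discrete Memoryless Multicast Networks with Independent Channels and Zero-Delay Edges

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a multimessage multicast network made of independent memoryless channels with finite alphabets. Within each time slot the channels are operated in a predetermined order, so a node may forward a symbol in the slot in which it arrives. Fong proved that the capacity region of such a network is contained in the classical cut-set bound, with inputs that are independent across channels. We give a short, self-contained proof of this theorem. The code is run on an auxiliary network in which no information crosses the cut, and one application of Jensen's inequality compares the two networks and yields a single-letter bound. The proof does not use Fano's inequality or any entropy of a block of symbols. It also shows that, at rates outside the cut-set bound, the probability of correct decoding decays exponentially in the blocklength.

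## I. Introduction

This paper concerns slotted communication over a directed network that may have cycles. The classical cut-set bound [2] assumes that a symbol received in one slot cannot be used until the next. Without this assumption the bound can fail, even for two nodes [3, Sec. VII]. The main theorem of Fong [1, Th. 1] states that it remains valid for finite-alphabet memoryless multicast networks whose channels are independent and are operated in a predetermined order. Our purpose is to prove that theorem more simply.

### A. A Motivating Example

Let nodes 1 and 2 be joined by two independent discrete memoryless channels (DMCs), one in each direction. In every slot, node 2 sees the forward output before choosing the backward input.

Keep the code, but replace the forward channel by a noise source that ignores its input. However quickly node 2 responds, it now learns nothing, so it guesses a uniform message of size $M_1$ with probability at most $1/M_1$. Moreover, the log-likelihood ratio between the two networks is a sum with one term for each use of the forward channel. Its mean depends only on the average frequencies of input-output pairs on that channel, and the order of operation does not enter the formula. Our proof applies these two observations to an arbitrary cut.

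### B. Main Contribution and Related Work

The proof in [1, Sec. IV] begins with Fano's inequality and expands an $n$-letter mutual information over slots and channels. It bounds the two resulting families of conditional entropies and single-letterizes them with a time-sharing variable. After a passage to the limit, a second chain-rule calculation merges the per-channel terms.

We retain from [1] the causality property of the encoders, the use of a product of time-averaged marginals, and the passage to a convergent subsequence. All the entropy calculations are replaced by the guessing bound (7) and the single chain (9). The argument never needs the error probability to be small, so it also gives an exponential strong converse with respect to the cut-set bound.

Cut-set bounds for zero-delay nodes appear in [3], [4]. One can also approach the theorem through Kramer's networks with in-block memory [5, Th. 1 and Remark 13], by regarding a slot as a block of a time-varying network. That route leaves the converse argument inside a more general cut-set theorem. The proof below invokes no coding theorem.

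Both of our tools are known.

- Comparing a channel with a useless one is the meta-converse method [6], [7]. The closest precedent for our auxiliary network is the *simulating distribution* of Fong and Tan [8, Lemma 4] for unit-delay networks. Their input distribution depends on the cut, so their bound has the union and intersection of (3) below interchanged.
- Conditioning on correct decoding is due to Gu and Effros [9]. It was developed by Tyagi and Watanabe [10], who follow Oohama in charging a divergence penalty for the change of distribution. See also [11].

Here the auxiliary network is built from the conditioned marginals. This choice makes the single-letterization an identity and lets one distribution serve every cut.

For unit-delay networks, the exponential strong converse with respect to the cut-set bound was proved by Fong and Tan [12] with the method of types, and by Kosut and Kliewer [13] with a causal blowing-up lemma. We are not aware of an earlier statement for zero-delay edges.

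### C. Paper Outline

Section II fixes notation. Section III describes the model and states the theorem, and Section IV proves it. Section V specializes the result to independent DMCs, and Section VI concludes.

## II. Notation

All alphabets are finite and logarithms are binary. Upper case letters denote random variables and lower case letters their values. A set used as a subscript selects a subtuple, and an empty tuple is a constant.

Marginals and conditionals of a distribution $p$ are written with the same letter, as in $p(v|u)$. If $p(u)=0$, then $p(\cdot|u)$ is an arbitrary fixed distribution. Expectation, entropy and mutual information under $p$ are denoted by $\mathrm E_p$, $H_p$ and $I_p$.

## III. Multicast Networks with Independent Channels

We recall the model of [1, Sec. III]. The node set is $\mathcal I=\{1,\dots,N\}$ and the edge set is $\mathcal E=\mathcal I\times\mathcal I$. On edge $(i,j)$, node $i$ sends $X_{(i,j)}$ and node $j$ receives $Y_{(i,j)}$.

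Node $i$ holds a message $W_i$, uniform on $\{1,\dots,M_i\}$. The messages are independent, and $M_i=1$ unless $i$ is a source. Every node in the destination set $\mathcal D$ must decode all the messages. We assume $\mathcal D\neq\emptyset$, since otherwise the theorem imposes no constraint.

A *cut* is a set $T\subseteq\mathcal I$ with $T^c\cap\mathcal D\ne\emptyset$. In particular, the empty set is a cut. We write $M(T)=\prod_{i\in T}M_i$.

**Definition 1.** A *network with independent channels* is a partition $\Omega_1,\dots,\Omega_\alpha$ of $\mathcal E$ together with channels $q_h(y_h|x_h)$, where $x_h=x_{\Omega_h}$ and $y_h=y_{\Omega_h}$. We write $x=x_{\mathcal E}$, $y=y_{\mathcal E}$ and $q(y|x)=\prod_h q_h(y_h|x_h)$.

**Definition 2.** An *operation sequence* $\pi$ is an ordering of the $\alpha$ channels. A *delay profile* $(b_{(\ell,i,j)})\in\{0,1\}^{\mathcal I^3}$ is *feasible* for $\pi$ if $b_{(\ell,i,j)}=0$ only when the channel containing $(\ell,i)$ strictly precedes the channel containing $(i,j)$.

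**Definition 3.** A *code of length $n$* consists of an operation sequence, a feasible delay profile, encoders and decoders. In slot $k\le n$, the input $X_{(i,j),k}$ is a function of $W_i$ and of the first $k-b_{(\ell,i,j)}$ outputs of each edge $(\ell,i)$. After slot $n$, each destination estimates the messages from its own message and its received symbols. The probability that all estimates are correct is denoted by $P_c$.

Call the use of channel $h$ in slot $k$ a *step*, and denote its input and output by $X_{h,k}$ and $Y_{h,k}$. Order the steps by slot, and within a slot by $\pi$. An encoder reads an output of the current slot only when the corresponding delay is zero, and feasibility then places that output in an earlier step. Hence

$$
\text{each symbol sent by node } i \text{ is a function of } W_i \text{ and of what } i \text{ received in earlier steps.} \tag{1}
$$

**Definition 4.** The network is *memoryless* if, given the messages and the outputs of all earlier steps, $Y_{h,k}$ has distribution $q_h(\cdot|X_{h,k})$.

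A *run* $\omega=(w,y^n)$ lists all messages and outputs, and it determines all inputs and estimates. In a memoryless network its probability is

$$
P(\omega)=\frac1{M(\mathcal I)}\prod_{k=1}^n\prod_{h=1}^\alpha q_h(y_{h,k}|x_{h,k}). \tag{2}
$$

**Definition 5.** A sequence of codes, one of each length $n$, has *rates at least* $R\in\mathbb R_+^N$ if $\liminf_n\frac1n\log M_i\ge R_i$ for every $i$. The region $\mathcal C^\pi$ consists of those $R$ for which some such sequence, with operation sequence $\pi$ and a fixed feasible delay profile, has $P_c\to1$. The *capacity region* is $\mathcal C=\bigcup_\pi\mathcal C^\pi$.

For a distribution $p$ of $(X,Y)$ and a cut $T$, put
$$
I_p(T)=I_p(X_{T\times\mathcal I};Y_{\mathcal I\times T^c}\,|\,X_{T^c\times\mathcal I}).
$$
The cut-set bound is

$$
\mathcal R_{\rm out}=\bigcup_{p=\prod_h p_{X_h}q_h}\ \bigcap_{\text{cuts }T}\Big\{R\in\mathbb R_+^N:\ \sum_{i\in T}R_i\le I_p(T)\Big\}. \tag{3}
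$$

**Theorem 1.** *Consider a finite-alphabet memoryless network with independent channels. If a sequence of codes has rates at least $R$ and satisfies*

$$
\liminf_{n\to\infty}\frac1n\log\frac1{P_c}=0, \tag{4}
$$

*then $R\in\mathcal R_{\rm out}$. In particular, $\mathcal C^\pi\subseteq\mathcal R_{\rm out}$ for every $\pi$, and $\mathcal C\subseteq\mathcal R_{\rm out}$.*

**Remark 1.** The last sentence is [1, Th. 1]. It follows from the first assertion because $P_c\to1$ implies (4). The contrapositive of the first assertion says that $P_c$ decays exponentially whenever $R\notin\mathcal R_{\rm out}$.

## IV. Proof of Theorem 1

### A. Conditioning on Correct Decoding to Choose a Distribution

Fix a code of length $n$ with $P_c>0$. Let $G$ be the set of runs of positive probability in which all estimates are correct, so that $P(G)=P_c$. Define

$$
p_h(x_h,y_h)=\frac1n\sum_{k=1}^nP\{X_{h,k}=x_h,\ Y_{h,k}=y_h\mid G\},\qquad p=\prod_{h=1}^\alpha p_h. \tag{5}
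$$

No cut is involved in this choice. Let $\mathcal P$ be the set of distributions of $(X,Y)$ that are products over the channels and vanish wherever $q$ does. By (2), $p\in\mathcal P$. On $\mathcal P$ define the conditional relative entropy
$$
\Delta(p)=\mathrm E_p\log\frac{p(Y|X)}{q(Y|X)}.
$$
It is nonnegative, and it is zero only if $p=p_Xq$.

### B. Severing the Cut to Reduce Decoding to Guessing

Fix a cut $T$. Write $U=X_{T^c\times\mathcal I}$ for what $T^c$ sends, $V=Y_{\mathcal I\times T^c}$ for what $T^c$ receives, and $Z=Y_{\mathcal I\times T}$ for the remaining outputs. A subscript $h$ restricts these tuples to $\Omega_h$. Let $Q$ be the distribution of the run when the same code is used with each $q_h$ replaced by the channel

$$
s_h(y_h|x_h)=p_h(v_h|u_h)\,p_h(z_h|x_h,v_h). \tag{6}
$$

Thus $Q$ is given by (2) with $s_h$ in place of $q_h$.

Under $Q$, given the messages and all earlier outputs, $V_{h,k}$ has distribution $p_h(\cdot|U_{h,k})$. By (1), $U_{h,k}$ is a function of $W_{T^c}$ and the earlier $V$'s. Therefore
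$$
Q(v^n|w)=\prod_{k,h}p_h(v_{h,k}|u_{h,k}),
$$
which does not depend on $w_T$. So under $Q$ the uniform tuple $W_T$ is independent of $(W_{T^c},V^n)$. A destination in $T^c$ computes its estimate of $W_T$ from the latter pair, and hence

$$
Q(G)\le\frac1{M(T)}. \tag{7}
$$

### C. Using Jensen's Inequality to Compare the Two Networks

Since $p$ is a product over $h$, so are its conditionals $p(v|u)$ and $p(z|x,v)$. On the support of $p$ we therefore have

$$
\prod_{h}\frac{s_h(y_h|x_h)}{q_h(y_h|x_h)}
=\frac{p(v|u)\,p(z|x,v)}{q(y|x)}
=\frac{p(y|x)}{q(y|x)}\cdot\frac{p(v|u)}{p(v|x)}. \tag{8}
$$

In a run belonging to $G$, every pair $(x_{h,k},y_{h,k})$ lies in the support of $p_h$. Thus $Q$ is positive on $G$, and

$$
\begin{aligned}
\log\frac1{M(T)P_c}
&\overset{\text{(a)}}{\ge}\log\frac{Q(G)}{P(G)}
=\log\mathrm E_P\!\left[\frac{Q(\omega)}{P(\omega)}\,\middle|\,G\right]\\
&\overset{\text{(b)}}{\ge}\sum_{k,h}\mathrm E_P\!\left[\log\frac{s_h(Y_{h,k}|X_{h,k})}{q_h(Y_{h,k}|X_{h,k})}\,\middle|\,G\right]\\
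&\overset{\text{(c)}}{=}n\sum_h\mathrm E_{p}\log\frac{s_h(Y_h|X_h)}{q_h(Y_h|X_h)}\\
&\overset{\text{(d)}}{=}n\big(\Delta(p)-I_p(T)\big),
\end{aligned} \tag{9}
$$

where

- (a) is (7);
- (b) is Jensen's inequality, with $Q/P$ written as a product over steps;
- (c) is the definition (5);
- (d) follows from (8), because $I_p(T)=\mathrm E_p\log\frac{p(V|X)}{p(V|U)}$.

Rearranging (9), we obtain for every cut $T$

$$
\frac1n\sum_{i\in T}\log M_i+\Delta(p)\le I_p(T)+\frac1n\log\frac1{P_c}. \tag{10}
$$

### D. Passing to the Limit

The set $\mathcal P$ is compact. Both $I_p(T)$ and $\Delta(p)=-H_p(Y|X)-\mathrm E_p\log q(Y|X)$ are continuous on it. By (4), we can choose a subsequence of the codes along which $\frac1n\log\frac1{P_c}\to0$ and the distributions (5) converge to some $p^*\in\mathcal P$. Then (10) gives
$$
\sum_{i\in T}R_i+\Delta(p^*)\le I_{p^*}(T)\qquad\text{for every cut }T.
$$
The empty cut forces $\Delta(p^*)=0$, so $p^*=p^*_Xq=\prod_hp^*_{X_h}q_h$. The inequalities for the other cuts now say that $R\in\mathcal R_{\rm out}$. ∎

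## V. Multicast Networks with Independent DMCs

Suppose that each channel consists of one edge $(i,j)$, and let $C_{(i,j)}$ be its capacity.

**Corollary 1.** *If some cut $T$ satisfies $\sum_{i\in T}R_i>\sum_{(i,j)\in T\times T^c}C_{(i,j)}$, then $P_c$ decays exponentially along every sequence of codes with rates at least $R$, whatever the operation sequence and feasible delay profile.*

*Proof.* Let $p$ be as in (3). By independence, $I_p(T)=\sum_hI_p(X_h;V_h|U_h)$. The term of edge $(i,j)$ vanishes if $j\in T$, because $V_h$ is then empty. It also vanishes if $i\in T^c$, because then $U_h=X_h$. In the remaining case it equals $I_p(X_{(i,j)};Y_{(i,j)})\le C_{(i,j)}$. Hence $R\notin\mathcal R_{\rm out}$, and Theorem 1 applies. ∎

This contains the converse part of [1, Th. 2].

## VI. Concluding Remarks

The proof shows where each hypothesis is used. Feasibility of the delay profile enters only through (1), which makes the runs well defined and keeps the far side of a severed cut independent of $W_T$. Independence and memorylessness make the log-likelihood ratio a sum of terms that each involve one use of one channel. Its conditional mean therefore depends only on the marginals $p_h$, and any correlation that zero-delay edges create between different channels has no effect on it.

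Inequality (10) also gives a bound at every blocklength. For a code with $R_i=\frac1n\log M_i$,
$$
\frac1n\log\frac1{P_c}\ \ge\ \min_{p\in\mathcal P}\Big[\Delta(p)+\max_{\text{cuts }T}\Big(\sum_{i\in T}R_i-I_p(T)\Big)\Big].
$$
For a single DMC, the right side is the exponent of Dueck and Körner [14]. We do not claim that it is tight for general networks. The achievability results and the Gaussian networks of [1] are not treated here.
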